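# A phase transition in ridge updating of the high-dimensional Gaussian graphical model

Claude

*Autonomous unpublished manuscript*

*AMS 2010 subject classifications:* primary 62H12; secondary 60B20, 62J07

*Keywords:* Inverse covariance; Markov chain; Phase transition; Random matrix; Ridge penalty

**Abstract.** The stationary law of the sequentially updated ridge precision estimator is studied. The penalty $\lambda$ is constant, the data arrive in Gaussian batches of size $n$, the dimension $p$ grows with $n/p\to0$, and the eigenvalues of the covariance matrix $\Sigma$ are bounded away from zero and infinity. The associated covariance estimator is unbiased for every $\lambda$, yet it is shown to undergo a phase transition at $\lambda=\operatorname{tr}(\Sigma^2)/n$. Let $\theta\in(0,\infty)$ be the limiting ratio of this critical value to $\lambda$. For $\theta<1$ the expected spectral norm of the estimator stays bounded and its relative Frobenius risk tends to $-\log(1-\theta)/\theta-1$, irrespective of the spectrum of $\Sigma$. For $\theta>1$ exactly $n$ spurious eigenvalues of order $p/n$ emerge, and the risk has the same order as that of a single batch's sample covariance matrix. For $\Sigma=I$ the limiting spectral distribution and the spurious eigenvalues are found explicitly. Finally, for $\theta<1$ the bias of the precision estimator is asymptotically a multiple of the identity, which leaves the edges intact but attenuates the partial correlations.

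## 1. Introduction

Molecular networks are seldom learned from one study. Data come in instalments, each with far fewer samples than variables, and the network is revised after each of them. Under the Gaussian graphical model $\mathcal N(0_p,\Sigma)$ the edges are the nonzero off-diagonal elements of $\Omega=\Sigma^{-1}$. Revising the network thus amounts to revising an estimate of $\Omega$.

Van Wieringen, Stam, Peeters and van de Wiel [19] do so with the ridge precision estimator of [18], using the previous estimate as the shrinkage target. Let $Y_1,Y_2,\dots$ be independent $p\times n$ matrices with independent $\mathcal N(0_p,\Sigma)$ columns, and let $S_k=Y_kY_k^\top/n$. From a positive semi-definite target $\widehat\Omega_0=T$, and with a constant penalty $\lambda>0$, their scheme is

$$\widehat\Omega_k=\Big\{\tfrac12(S_k-\lambda\widehat\Omega_{k-1})+\big[\lambda I+\tfrac14(S_k-\lambda\widehat\Omega_{k-1})^2\big]^{1/2}\Big\}^{-1}.\tag{1}$$

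This matrix maximizes $\log|\Omega|-\operatorname{tr}(S_k\Omega)-\frac\lambda2\|\Omega-\widehat\Omega_{k-1}\|_F^2$. Its inverse $\widehat\Sigma_k$ satisfies the estimating equation

$$\widehat\Sigma_k-S_k=\lambda(\widehat\Omega_k-\widehat\Omega_{k-1}).\tag{2}$$

In [19] the sequence is treated as a Markov chain, and its stationarity yields the asymptotic unbiasedness of $\widehat\Sigma_k$ for every penalty. The dimension is kept fixed there, and only the mean of the stationary law is identified.

Here we ask what a typical draw from that law looks like when $p$ is much larger than $n$. In particular, does unbiasedness at every penalty mean that every penalty lets the estimator accumulate information? For well-conditioned $\Sigma$ the answer is no. There is a sharp critical penalty, and unbiasedness itself determines its value. We find the exact limiting risk above this value, describe the breakdown below it, and derive consequences for edge selection. Proofs are collected in Section 6.

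### 1.1. Related work

The closest work is [19], together with its regression counterpart [17]. Scheme (1) is a stochastic proximal point algorithm [7] with step size $1/\lambda$. Stationary laws of constant step size methods are expanded for small steps and fixed dimension in [8], and [2] observes that in exponential families such laws leave the moment parameter unbiased. The least mean squares algorithm is known to have a critical step size, beyond which its second moments diverge [9,16]. Scheme (1) differs in that it has a stationary law with finite moments at every step size.

The linear scheme of [19], based on Ledoit–Wolf shrinkage, yields an exponentially weighted covariance matrix. Its limiting spectrum for $\Sigma=I$ was computed in [12], where the function $-\log(1-x)/x$ also occurs. Another solvable matrix recursion is treated in [10], and outlying eigenvalues of weight matrices during training in [11]. Transitions in the outliers of low-rank perturbations go back to [3], and we use the determinantal approach of [5]. In those two works the perturbed matrix is given, whereas here it is the product of all earlier perturbations and a nonlinear map. Our bound on the spectral norm adapts the soft spectral edge of [4,15] to a stationary chain. We are not aware of earlier results on the high-dimensional stationary spectrum of (1).

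## 2. Updating with a constant penalty

Write $d_1(B)\ge\dots\ge d_p(B)$ for the eigenvalues of a symmetric matrix $B$, and $\|B\|$ for its spectral norm. Define

$$\theta_p=\frac{\operatorname{tr}(\Sigma^2)}{n\lambda},\qquad \kappa_p=\frac{\operatorname{tr}(\Sigma)}{n\lambda}.$$

All limits as $p\to\infty$ are taken under the following assumption, in which $n$, $\Sigma$ and the nonrandom $\lambda$ may depend on $p$.

**Assumption A.** The eigenvalues of $\Sigma$ lie in $[1/K,K]$ for a fixed $K\ge1$. Moreover, $n/p\to0$ and $\theta_p\to\theta\in(0,\infty)$.

The batch size may be fixed, and may even equal one. The assumption implies $\lambda\asymp p/n$ and $\kappa_p\asymp1$.

Part (i) of the next proposition is essentially due to [19]. We include a proof because the argument given there uses a Wishart density, which requires $n\ge p$.

**Proposition 1** (*Stationarity*).

(i) *For all $n$, $p$, $\lambda>0$ and $\Sigma\succ0$, scheme (1) has a unique stationary law, to which it converges from every target. Under this law $\mathbb E\widehat\Sigma_k=\Sigma$.*

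(ii) *Adopt Assumption A, and let $\|T\|\le K$ and $k/(\lambda\log^3p)\to\infty$. Let $(\widetilde\Omega_k,\widetilde\Sigma_k)$ be the stationary chain driven by the same data. Then, for all $q,r>0$,*
$$\mathbb E\|\widehat\Omega_k-\widetilde\Omega_k\|_F^q+\mathbb E\|\widehat\Sigma_k-\widetilde\Sigma_k\|_F^q=O(p^{-r}).$$

Stationarity is thus reached once the accumulated sample size $nk$ is large compared with $p\log^3p$. From now on $\widehat\Omega$ and $\widehat\Sigma$ denote the stationary estimators, and

$$\rho_p=\mathbb E\|\widehat\Sigma-\Sigma\|_F^2\,/\,\|\Sigma\|_F^2$$

is the relative risk.

**Theorem 1** (*Phase transition*). *Adopt Assumption A.*

(i) *If $\theta<1$, then $\mathbb E\|\widehat\Sigma\|^q=O(1)$ for every $q>0$, and*
$$\rho_p\to\frac1\theta\log\frac1{1-\theta}-1.$$

(ii) *If $\theta=1$, then $\rho_p\to\infty$ and $\rho_p=o(p/n)$.*

(iii) *If $\theta>1$, there are nonrandom numbers $s_p\asymp1$ such that*
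$$\max_{j\le n}\big|d_j(\widehat\Sigma)/\lambda-s_p\big|\xrightarrow{P}0,$$
*while $d_{n+1}(\widehat\Sigma)\le\sqrt\lambda$. Moreover, $\rho_p\sim\lambda s_p^2/\theta\asymp p/n$.*

The limit in (i) depends on $\Sigma$ only through $\theta$. For comparison, a single $S_k$ has relative risk

$$\frac{[\operatorname{tr}(\Sigma)]^2+\operatorname{tr}(\Sigma^2)}{n\operatorname{tr}(\Sigma^2)}\asymp\frac pn.$$

In case (iii), therefore, infinitely many earlier batches improve the risk by at most a constant factor, even though $\lambda\to\infty$.

The linear scheme $\widehat\Sigma_k=(1-\nu)S_k+\nu\widehat\Sigma_{k-1}$ has no such transition. Its stationary relative risk is $(1-\nu)/(1+\nu)$ times that of $S_k$. With $\nu=1-1/\lambda$ it serves in [19] as the large penalty approximation to (1). For $\Sigma=I$ it gives the limit $\theta/2$, which is only the first term of the series $\theta/2+\theta^2/3+\cdots$ in (i).

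For $\Sigma=I$ both phases can be solved completely. Let $W$ be Lambert's function, the inverse of $x\mapsto xe^x$ on $[0,\infty)$.

**Theorem 2** (*Limiting spectrum*). *Adopt Assumption A with $\Sigma=I$, so that $p/(n\lambda)\to\theta$. If $\theta\le1$, set $s_*=0$. If $\theta>1$, let $u>0$ be the unique solution of the first equation below and define $s_*$ by the second:*

$$\theta=1+\Big(1+\frac3u+\frac1{u^2}\Big)e^{-1-u},\qquad s_*=\frac{1+u}{u^2}\,e^{-1-u}.\tag{3}$$

*Put $b=\theta-1-s_*$. Then $\max_{j\le n}|d_j(\widehat\Sigma)/\lambda-s_*|\xrightarrow{P}0$. The empirical spectral distribution of $\widehat\Omega$ converges weakly, in probability, to the law $F_\theta$ on $[0,\infty)$ determined by*

$$\int\frac{dF_\theta(x)}{x+s}=\frac1\theta\Big\{1-s\,W\Big(\frac{s-s_*}{s^2}\,e^{-b/s}\Big)\Big\},\qquad s>s_*.\tag{4}$$

The $n$ spurious eigenvalues add up to a fraction $s_*/\theta$ of the true total variance $p$. By (3), their onset has a logarithmic correction: $s_*\sim(\theta-1)/|\log(\theta-1)|$ as $\theta\downarrow1$.

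## 3. Why updating breaks down

### 3.1. The newest batch as a perturbation

The following account is meant as intuition only. An update first subtracts $S_k/\lambda$ from $\widehat\Omega_{k-1}$, and then raises the eigenvalues so that they are all positive. The difference $\widehat\Omega_{k-1}-S_k/\lambda$ is positive definite precisely when the $n\times n$ matrix

$$(n\lambda)^{-1}Y_k^\top\widehat\Sigma_{k-1}Y_k$$

has all its eigenvalues below one. By unbiasedness, this matrix has expectation $\theta_pI$.

If $\theta<1$, the subtraction lowers the log-determinant by about $-n\log(1-\theta)$, and the second step raises it by about $\|\widehat\Sigma_k\|_F^2/\lambda$. At stationarity the two changes cancel, which gives the risk formula. If $\theta>1$, the subtraction creates negative eigenvalues. A negative eigenvalue $-s$ is mapped to about $1/(\lambda s)$, and so produces a variance of about $\lambda s$.

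### 3.2. The spurious eigenspace

This mechanism suggests that the leading principal components reflect the latest batch. They do so to a quantifiable degree.

**Theorem 3** (*Eigenvectors*). *Adopt Assumption A with $\theta>1$. Let $\Pi$ be the orthogonal projection onto the span of the $n$ most recent observations. Uniformly over unit vectors $v$ in the span of the $n$ leading eigenvectors of $\widehat\Sigma$,*
$$\|\Pi v\|^2\ge s_p/\kappa_p-o_P(1).$$
*If $\Sigma=I$, then $\|\Pi v\|^2\xrightarrow{P}(s_*/\theta)\,e^{b/s_*}$, again uniformly.*

For a nonrandom unit vector, in contrast, $\|\Pi v\|^2=O_P(n/p)$. The table evaluates the limits for $\Sigma=I$.

| $\theta$ | 1.14 | 1.68 | 3.45 | 13.35 |
|---|---|---|---|---|
| Spurious share of the variance | 0.03 | 0.16 | 0.39 | 0.68 |
| Squared cosine with the latest batch | 0.47 | 0.72 | 0.89 | 0.98 |

## 4. Practical consequences

### 4.1. Choice of the penalty

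A constant penalty should exceed $\operatorname{tr}(\Sigma^2)/n$ by a clear margin. The limiting relative risk is $0.05$, $0.39$ and $1.56$ at $\theta=0.1$, $0.5$ and $0.9$. At $\theta\approx0.80$ it already equals one, the relative risk of the zero matrix. The critical penalty is estimated without bias by $\operatorname{tr}(S_1S_2)/n$, and it is at least $p/n$ for variables with unit variance.

### 4.2. Edge selection

The graph is read from $\widehat\Omega$. It is anticipated in [19] that $\mathbb E\widehat\Omega$ is a scalar multiple of $\Omega$, so that the bias cancels in the partial correlations. Above the critical penalty the bias turns out to be additive instead.

**Theorem 4** (*Bias of the precision estimator*). *Adopt Assumption A and let $B_p=\mathbb E\widehat\Omega-\Omega-\frac12\kappa_pI$.*

(i) *If $\theta<1$, then $\|B_p\|=O(n/p)$.*

(ii) *If $\theta>1$, then $\liminf\|B_p\|>0$.*

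(iii) *If $\theta<1$ and $n/\log^3p\to\infty$, then $\max_{j,j'}|(\widehat\Omega-\Omega-\frac12\kappa_pI)_{jj'}|\xrightarrow{P}0$.*

Suppose the conditions of (iii) hold and all nonzero elements of $\Omega$ exceed a fixed $\delta>0$ in absolute value. Thresholding the off-diagonal elements of $\widehat\Omega$ at $\delta/2$ then recovers the graph with probability tending to one. The estimated partial correlations, however, are asymptotically attenuated by the factor

$$\Big[\Big(1+\frac{\kappa_p}{2\Omega_{jj}}\Big)\Big(1+\frac{\kappa_p}{2\Omega_{j'j'}}\Big)\Big]^{-1/2}.$$

Subtracting $\kappa_p/2$ from the diagonal of $\widehat\Omega$ removes the attenuation.

## 5. Conclusion and discussion

For well-conditioned Gaussian data and $n/p\to0$, ridge updating with a constant penalty has two phases, separated by $\lambda=\operatorname{tr}(\Sigma^2)/n$. The covariance estimator is unbiased in both. In one it has a universal, bounded relative risk. In the other its risk is dominated by $n$ spurious components tied to the latest batch.

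Several questions remain. The size of the spurious eigenvalues is explicit only for $\Sigma=I$. The rate of divergence at $\theta=1$ is not determined, nor is the possibility of graph recovery for $\theta\ge1$. Data-driven penalties and covariance matrices with unbounded spectrum are not covered.

## 6. Proofs

Throughout, $\gamma=1/\lambda$ and $X_k=\widehat\Omega_k$. We write $Y_k=\Sigma^{1/2}Z_k$ with $Z_k$ standard normal. A scalar added to a matrix stands for a multiple of the identity, and $C$ denotes constants that do not depend on $p$.

With $f(x)=\frac12\{x+(x^2+4\gamma)^{1/2}\}$, scheme (1) reads

$$X_k=f(A_k),\qquad A_k=X_{k-1}-\gamma S_k=X_k-\gamma X_k^{-1}.\tag{5}$$

We have $f(x)f(-x)=\gamma$ and $x_+\le f(x)\le x_++\sqrt\gamma$. Hence $\gamma X_k^{-1}=f(-A_k)$. As $-A_k\preceq\gamma S_k$, Weyl's inequality gives

$$d_j(X_k^{-1})\le d_j(S_k)+\sqrt\lambda\quad\text{for all }j.\tag{6}$$

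In particular, $d_{n+1}(X_k^{-1})\le\sqrt\lambda$. Under Assumption A, (6) also shows that $\gamma\|X_k^{-1}\|$ is bounded in every $L^q$.

If symmetric matrices $B,B'$ have eigenpairs $(x_i,v_i)$ and $(x_j',v_j')$, then $\|f(B)-f(B')\|_F^2=\sum_{i,j}[f(x_i)-f(x_j')]^2(v_i^\top v_j')^2$. Since $f'=(1+\gamma/f^2)^{-1}$ is positive and increasing,

$$\|f(B)-f(B')\|_F\le\frac{\|B-B'\|_F}{1+\gamma/m^2},\qquad m=\max\{\|f(B)\|,\|f(B')\|\}.\tag{7}$$

Three standard inequalities are used.

- *Golden–Thompson* [6]. For symmetric $B,B'$, we have $\operatorname{tr}e^{B+B'}\le\operatorname{tr}(e^Be^{B'})$.
- *Pisier* [13]. For a smooth function $G$ of a standard normal vector and $q\ge2$, we have $\|G-\mathbb EG\|_{L^q}\le C\sqrt q\,\||\nabla G|\|_{L^q}$.
- *Hanson–Wright* [14], combined with a union bound over a $\frac14$-net of size $9^n$. For a nonrandom symmetric $H$ and $x\ge0$, with probability at least $1-2e^{-x}$,

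$$\|Z_k^\top HZ_k-\operatorname{tr}(H)I_n\|\le C\big\{\sqrt{n+x}\,\|H\|_F+(n+x)\|H\|\big\}.\tag{8}$$

**Proof of Proposition 1.** (i) Choose $K\geq1$ such that the spectrum of $\Sigma$ lies in $[1/K,K]$. Put $t=1/(2K\gamma+\kappa_p)$ and $\varepsilon=t\gamma/(4K)\le1/8$. From

$$\mathbb ES_k^2=(1+1/n)\Sigma^2+n^{-1}\operatorname{tr}(\Sigma)\Sigma\tag{9}$$

we obtain $t\gamma\,\mathbb ES_k^2\preceq\Sigma$. Hence

$$\mathbb Ee^{-t\gamma S_k}\preceq I-t\gamma\Sigma+\tfrac12t^2\gamma^2\,\mathbb ES_k^2\preceq(1-2\varepsilon)I.$$

Let $V_k=\mathbb E\operatorname{tr}e^{tX_k}$, which is finite because $\|X_k\|\le\|X_{k-1}\|+\sqrt\gamma$. As in [1], the Golden–Thompson inequality yields $\mathbb E\operatorname{tr}e^{tA_k}\le(1-2\varepsilon)V_{k-1}$. For $x>0$, distinguishing $x\ge4K$ from $x<4K$,

$$e^{tx}-e^{t(x-\gamma/x)}\le t\gamma e^{tx}/x\le\varepsilon e^{tx}+4K\varepsilon e^{4Kt}/x.$$

Summation over the eigenvalues of $X_k$ gives

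$$(1-\varepsilon)V_k\le(1-2\varepsilon)V_{k-1}+4K\varepsilon e^{4Kt}\,\mathbb E\operatorname{tr}X_k^{-1}.\tag{10}$$

By (6) and induction,

$$\sup_kV_k\le\max\big\{\operatorname{tr}e^{tT},\,4Ke^{4Kt}(\operatorname{tr}\Sigma+p\sqrt\lambda)\big\}.\tag{11}$$

The chain is therefore tight. It is also Feller on the closed positive semi-definite cone. Any limit point of its time-averaged laws is thus stationary, and has a finite exponential moment by (11).

Drive two chains $X_k,\widetilde X_k$ from different targets by the same data, and let $m_i=\max\{\|X_i\|,\|\widetilde X_i\|\}$. By (7),

$$\|X_k-\widetilde X_k\|_F\le\|X_0-\widetilde X_0\|_F\prod_{i=1}^k(1+\gamma/m_i^2)^{-1}.\tag{12}$$

By (11) and Fatou's lemma, $\liminf m_i<\infty$ almost surely, so the product tends to zero. Uniqueness and convergence follow. Taking expectations in (2) gives $\mathbb E\widehat\Sigma_k=\Sigma$. Then (10) shows that a stationary $X$ satisfies

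$$\mathbb E\operatorname{tr}e^{tX}\le4Ke^{4Kt}\operatorname{tr}\Sigma.\tag{13}$$

(ii) Now $t\asymp1$, and (11) and (13) give $\mathbb Ee^{tm_i}\le Cp^{3/2}$. By Hölder's inequality, for every fixed $L>0$,

$$\mathbb E\prod_{i=1}^k(1+\gamma/m_i^2)^{-2q}\le\max_{i\le k}\mathbb E(1+\gamma/m_i^2)^{-2qk}\le Cp^{3/2-tL}+\Big(1+\frac{\gamma}{L^2\log^2p}\Big)^{-2qk}.$$

The last term decays faster than any power of $p$, and $L$ is arbitrary. The moments of $\|X_0-\widetilde X_0\|_F$ grow polynomially in $p$. Thus (12) and the Cauchy–Schwarz inequality prove the claim for the precision matrices. Finally, $X_k^{-1}=\lambda f(-A_k)$ gives $\|X_k^{-1}-\widetilde X_k^{-1}\|_F\le\lambda\|X_{k-1}-\widetilde X_{k-1}\|_F$. □

Assumption A is in force from here on. Let $X$ be stationary and let $Y=\Sigma^{1/2}Z$ be a new batch, with sample covariance matrix $S$. Put $A=X-\gamma S$ and $X'=f(A)$, so that $X'$ has the law of $X$. The proof of Theorem 1 needs four lemmas.

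**Lemma 1.** *Let $G$ be a smooth real function on the positive definite cone with $\|\nabla G\|_F\le1$. For $2\le q\le\log p$,*
$$\|G(X)-\mathbb EG(X)\|_{L^q}\le C(q/n)^{1/2}\log p.$$

**Proof.** Start the chain at stationarity and regard $G(X_k)$, given $X_0$, as a function of $Z_1,\dots,Z_k$. Put $\tau_i=(1+\gamma/\|X_i\|^2)^{-1}$. The chain rule and (7) give

$$\|\nabla_{Z_j}G(X_k)\|_F\le2K\frac\gamma n\|Z_j\|\prod_{i=j}^k\tau_i.$$

By (13), $\Lambda:=\|\,\|X\|^2\|_{L^{2q}}\le C\log^2p$. Moreover, $\tau_0^m\le\min\{1,\|X_0\|^2/(m\gamma)\}$. By Hölder's inequality and stationarity, a product of $m$ factors $\tau_i$ thus has $L^{2q}$-norm at most $\min\{1,\Lambda/(m\gamma)\}$. The squares of these bounds sum over $m\ge1$ to at most $2\Lambda/\gamma$. Since $\|\,\|Z_j\|\,\|_{L^{2q}}^2\le Cp$,

$$\||\nabla G(X_k)|\|_{L^q}^2\le C\,\frac{\gamma^2}{n^2}\,p\,\frac\Lambda\gamma\le\frac{C\log^2p}{n}.$$

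Pisier's inequality, applied conditionally, gives the stated bound for $G(X_k)-\mathbb E[G(X_k)\mid X_0]$. As $k\to\infty$, this conditional mean tends to $\mathbb EG(X)$ in $L^q$. Indeed, apply (12) with an independent stationary $\widetilde X_0$ and use dominated convergence. □

Fix $s\in\mathbb C\setminus(-\infty,0]$, $B\in\{I,\Sigma\}$ and $m\in\{1,2\}$. The function $\frac\gamma n\operatorname{tr}[B(X+s)^{-m}]$ has a gradient of Frobenius norm $O(p^{-1/2})$. Lemma 1 and Markov's inequality give, for all fixed $\varepsilon,r>0$,

$$P\Big(\frac\gamma n\big|\operatorname{tr}[B(X+s)^{-m}]-\mathbb E\operatorname{tr}[B(X+s)^{-m}]\big|>\varepsilon\Big)=O(\gamma^r).\tag{14}$$

Define measures $\mu_p$ and $\sigma_p$ on $[0,\infty)$ by

$$\int\phi\,d\mu_p=\frac\gamma n\,\mathbb E\operatorname{tr}\phi(X),\qquad\int\phi\,d\sigma_p=\frac\gamma n\,\mathbb E\operatorname{tr}[\Sigma\phi(X)].$$

They satisfy $\sigma_p\le K\mu_p$, and unbiasedness gives

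$$\int x^{-1}d\mu_p=\kappa_p,\qquad\int x^{-1}d\sigma_p=\theta_p.\tag{15}$$

Their masses are of order one, and they are tight by (13). Every subsequence therefore has a further subsequence along which $\mu_p\to\mu$ and $\sigma_p\to\sigma$ weakly and $\kappa_p\to\kappa>0$. It suffices to prove Theorems 1–3 along such a subsequence. Put

$$g(s)=\int\frac{d\mu(x)}{x+s},\qquad w(s)=1-\int\frac{d\sigma(x)}{x+s},\qquad s_*=\inf\{s>0:w(s)>0\}.$$

The proof of Theorem 2 will show that this $s_*$ agrees with (3) when $\Sigma=I$. On $(0,\infty)$ the function $w$ is strictly increasing and concave, with $w(0+)\ge1-\theta$ and $w(\infty)=1$.

Apply (8), given $X$, to the real and imaginary parts of $H=\frac\gamma n\Sigma^{1/2}(X+s)^{-m}\Sigma^{1/2}$ for $m=0,1,2$. Here $\|H\|=O(1/p)$ and $\|H\|_F=O(p^{-1/2})$. Together with (14), this gives, in spectral norm and up to $o_P(1)$ errors,

$$\frac\gamma nY^\top Y=\kappa I_n,\qquad\frac\gamma nY^\top(X+s)^{-1}Y=[1-w(s)]I_n,\qquad\frac\gamma nY^\top(X+s)^{-2}Y=w'(s)I_n.\tag{16}$$

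Let $x_1\le\dots\le x_p$ be the eigenvalues of $X'$ and put $\delta_j=\gamma/x_j$. The eigenvalues of $A$ are $x_j-\delta_j$. By (6) and (15),

$$\frac1n\,\mathbb E\sum_{j>n}\delta_j^2\le\sqrt\gamma\,\kappa_p\to0.\tag{17}$$

**Lemma 2.** *We have $\max_{j\le n}|\delta_j-s_*|\to0$ in every $L^q$. For $s>0$,*

$$w(s)\exp\Big\{\frac{\kappa-s_*-g(s)}s\Big\}=1-\frac{s_*}s.\tag{18}$$

**Proof.** For $s>0$, the number of eigenvalues of $A$ below $-s$ equals the number of eigenvalues of $\frac\gamma nY^\top(X+s)^{-1}Y$ above one. By (16), with probability tending to one this number is $0$ if $s>s_*$ and $n$ if $s<s_*$. Each $\delta_j$ is within $\sqrt\gamma$ of the negative part of the corresponding eigenvalue of $A$. This proves the first claim in probability, and (6) upgrades it to $L^q$.

Now fix $s$ with $\operatorname{Im}s>0$ and let $\phi(x)=\log|x+s|$. Both $\phi'$ and $\phi''$ are bounded on $\mathbb R$. By stationarity,

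$$\frac1n\,\mathbb E\operatorname{tr}[\phi(X')-\phi(A)]=\frac1n\,\mathbb E\operatorname{tr}[\phi(X)-\phi(A)].\tag{19}$$

On the right-hand side, (16) gives

$$\frac1n\operatorname{tr}[\phi(X)-\phi(A)]=-\frac1n\log\Big|\det\Big(I_n-\frac\gamma nY^\top(X+s)^{-1}Y\Big)\Big|\xrightarrow{P}-\log|w(s)|.$$

Here $w(s)\ne0$ because $\operatorname{Im}w(s)>0$. By Weyl's inequality the variable is at most $\sup|\phi'|\,\gamma\operatorname{tr}(S)/n$ in absolute value, and this bound is bounded in $L^2$. The expectation therefore converges too.

On the left-hand side, write $\phi(x_j)-\phi(x_j-\delta_j)=\delta_j\phi'(x_j)+e_j$, where $|e_j|\le C\delta_j^2$. By (15),

$$\frac1n\,\mathbb E\sum_j\delta_j\phi'(x_j)=\operatorname{Re}\int\frac{d\mu_p(x)}{x(x+s)}\to\operatorname{Re}\frac{\kappa-g(s)}s.$$

The $e_j$ with $j>n$ are negligible by (17). For $j\le n$ we have, uniformly and in $L^1$,

$$e_j\to\phi(0)-\phi(-s_*)-s_*\phi'(0)=-\log|1-s_*/s|-\operatorname{Re}(s_*/s).$$

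For $s_*=0$ this follows from $|e_j|\le C\delta_j^2$. For $s_*>0$ it follows from $x_j=\gamma/\delta_j\to0$.

In the limit, (19) says that the two sides of (18) have the same modulus on the upper half-plane. Their ratio is analytic there, hence constant, and it tends to one as $s\to i\infty$. Continuity extends the identity to $s>0$. □

**Lemma 3.** *We have $s_*>0$ if and only if $\theta>1$. If $\theta\le1$, then $w(0+)=1-\theta$.*

**Proof.** If $s_*>0$, then $0=w(s_*)>w(0+)\ge1-\theta$, so $\theta>1$.

Suppose $s_*=0$. Then $w$ is positive and concave, so $sw(1)\le w(s)\le1$ on $(0,1]$. By (18), $\kappa-g(s)=-s\log w(s)\to0$ as $s\downarrow0$. Integrate $x^{-1}-(x+s)^{-1}\ge0$ against $\sigma_p\le K\mu_p$ and use (15). In the limit,

$$0\le\theta-1+w(s)\le K[\kappa-g(s)].$$

Hence $1-\theta=w(0+)\ge0$. □

**Lemma 4.** *If $\theta<1$, then $\mathbb E\|X^{-1}\|^q=O(1)$ for every positive integer $q$.*

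**Proof.** Fix $\theta<\beta<\alpha<1$ and put $r=2q$. For symmetric $B$ and $z<d_p(B)$, let

$$\Phi(B,z)=\frac\gamma n\operatorname{tr}[\Sigma(B-z)^{-1}].$$

Define the soft edge $\ell(B)<d_p(B)$ by $\Phi(B,\ell(B))=\alpha$. The function $\ell$ is increasing in $B$. It is concave, because the convexity of matrix inversion makes its hypograph $\{(B,z):z<d_p(B),\ \Phi(B,z)\le\alpha\}$ convex. Its gradient is $R\Sigma R/\operatorname{tr}(R\Sigma R)$, with $R=[B-\ell(B)]^{-1}$.

*Step 1: a new batch lowers the edge by $O(\gamma)$.* Condition on $X$, write $\ell=\ell(X)$, and let $D=[\ell-\ell(A)]/\gamma\ge0$. Put $R_L=(X-\ell+L\gamma)^{-1}$ for $L\ge0$, and $\eta=(1-\alpha)/2$.

For $L>0$, the matrix $H=\frac\gamma n\Sigma^{1/2}R_L\Sigma^{1/2}$ has trace at most $\alpha$. Both $\|H\|$ and $\|H\|_F^2$ are at most $K/(nL)$. By (8) there are $L_0,c_1>0$, depending only on $\alpha$ and $K$, such that for $L\ge L_0$ we have $\|Z^\top HZ\|\le1-\eta$ with probability at least $1-2e^{-c_1L}$. On this event $A-\ell+L\gamma\succ0$, and Woodbury's identity gives

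$$(A-\ell+L\gamma)^{-1}\preceq R_L+\frac\gamma\eta R_LSR_L\preceq R_0-L\gamma R_L^2+\frac\gamma\eta R_LSR_L.$$

With $Q=R_L\Sigma R_L$, it follows that

$$\Phi(A,\ell-L\gamma)\le\alpha+\frac{\gamma^2}n\big[\eta^{-1}\operatorname{tr}(SQ)-L\operatorname{tr}Q\big].$$

Thus $D\le L$ if in addition $\operatorname{tr}(SQ)\le\eta L\operatorname{tr}Q$. The ratio $\operatorname{tr}(SQ)/\operatorname{tr}Q$ is a convex combination of squares of centred normal variables with variances at most $K$. By Jensen's inequality, $\exp\{\operatorname{tr}(SQ)/(4K\operatorname{tr}Q)\}$ has mean at most $\sqrt2$. Therefore

$$P(D>L\mid X)\le2e^{-c_1L}+\sqrt2\,e^{-\eta L/(4K)},\qquad L\ge L_0.$$

Consequently there is a $C_0\ge1$, depending only on $\alpha$, $K$ and $r$, such that every function $h\ge0$ of $X$ satisfies

$$\mathbb E[D(h+\gamma D)^r\mid X]\le C_0(h^r+\gamma^r).\tag{20}$$

*Step 2: the balance at stationarity.* Put $m=2C_0$ and $c=(\alpha-\beta)/(65Km^2)$, and let $h=[c-\ell(X)]_+$. For large $p$ we have $\kappa_p\le K\theta_p\le K$. If $\ell(X)<0$, then $\alpha\le\kappa_p/|\ell(X)|$, so $h$ is bounded by $c+K/\alpha$. Define

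$$M=\frac{\operatorname{tr}(\Sigma R_0^2X^{-1})}{\operatorname{tr}(\Sigma R_0^2)},$$

and let $h'$ and $M'$ be the same functions of $X'$. Concavity of $\ell$ and $A=X'-\gamma X'^{-1}$ give $\ell(A)\le\ell(X')-\gamma M'$. Hence

$$h'^{\,r+1}+(r+1)\gamma h'^{\,r}M'\le[c-\ell(A)]_+^{r+1}\le h^{r+1}+(r+1)\gamma D(h+\gamma D)^r.$$

Taking expectations, and using stationarity and (20),

$$\mathbb E(h^rM)\le C_0(\mathbb Eh^r+\gamma^r).\tag{21}$$

*Step 3: a low edge forces a large $M$.* Let $\mathcal E=\{\Phi(X,-c)\le\beta\}$. Since $\mathbb E\Phi(X,-c)\le\theta_p$, (14) gives $P(\mathcal E^c)=O(\gamma^r)$. We claim that $M>m$ on $\mathcal E\cap\{h>0\}$. On this event $-c<\ell<c\le1/(4m)$.

Let $\pi$ be the measure that gives mass $\frac\gamma n(v^\top\Sigma v)(x-\ell)^{-2}$ to the point $x$ for each eigenpair $(x,v)$ of $X$. Its total mass is $|\pi|=\partial_z\Phi(X,\ell)$, and $M=\int x^{-1}d\pi/|\pi|$.

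Suppose $M\le m$. By Markov's inequality, at least half the mass of $\pi$ lies on $\{x>1/(2m)\}$, where $(x-\ell)^{-2}\le16m^2$. Thus $|\pi|\le32m^2K$. As $\Phi(X,\cdot)$ is convex,

$$\alpha-\beta\le\Phi(X,\ell)-\Phi(X,-c)\le2c|\pi|\le64cm^2K<\alpha-\beta.$$

This contradiction proves the claim.

Inserting the claim in (21) gives $2\,\mathbb E(h^r1_{\mathcal E})\le\mathbb Eh^r+\gamma^r$. Since $h$ is bounded,

$$\mathbb Eh^r\le\gamma^r+2\,\mathbb E(h^r1_{\mathcal E^c})=O(\gamma^r).$$

It follows that $P(\|X^{-1}\|>2/c)\le P(h>c/2)=O(\gamma^{2q})$. By (6), $\mathbb E\|X^{-1}\|^{2q}=O(\lambda^{2q})$. The Cauchy–Schwarz inequality now gives $\mathbb E\|X^{-1}\|^q\le(2/c)^q+O(1)$. □

**Proof of Theorem 1.** By unbiasedness,

$$1+\rho_p=\frac1{\theta_p}\int x^{-2}d\mu_p=\frac{\lambda}{n\theta_p}\,\mathbb E\sum_j\delta_j^2.\tag{22}$$

Lemma 2 and (17) therefore give $\rho_p/\lambda\to s_*^2/\theta$.

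If $\theta>1$, define $s_p$ for large $p$ as the positive root of $\int(x+s)^{-1}d\sigma_p=1$. It exists by (15). Lemma 3 gives $s_*>0$, and the strict monotonicity of $w$ gives $s_p\to s_*$. Part (iii) now follows from Lemma 2 and (6).

If $\theta\le1$, then $s_*=0$, so $\rho_p=o(p/n)$. For fixed $s>0$, (15) and (18) yield

$$\int\frac{d\mu_p(x)}{x(x+s)}\to\frac{\kappa-g(s)}s=-\log w(s).$$

By Lemma 3, the right-hand side tends to $-\log(1-\theta)$ as $s\downarrow0$. For $\theta=1$ this forces $\int x^{-2}d\mu_p\to\infty$, which proves (ii). For $\theta<1$, Lemma 4 gives the moment bounds and

$$0\le\int x^{-2}d\mu_p-\int\frac{d\mu_p(x)}{x(x+s)}\le s\,\frac{\gamma p}n\,\mathbb E\|X^{-1}\|^3\le Cs.$$

Letting first $p\to\infty$ and then $s\downarrow0$ in (22) proves (i). □

**Proof of Theorem 2.** For $\Sigma=I$ we have $\kappa=\theta$ and $g=1-w$. With $b=\theta-1-s_*$ and $\zeta(s)=w(s)/s$, Eq. (18) becomes

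$$\zeta(s)e^{\zeta(s)}=\psi(s):=\frac{s-s_*}{s^2}\,e^{-b/s},\qquad s>0.$$

If $\theta\le1$, then $s_*=0$ by Lemma 3. Let $\theta>1$. Then $w(0+)<0$, so $\zeta(0+)=-\infty$, while $\zeta(s_*)=0$. Hence $\zeta(s_0)=-1$ for some $s_0\in(0,s_*)$. Because $xe^x\ge-1/e$ for all real $x$, the function $\psi$ attains its minimum $-1/e$ at $s_0$.

Put $u=s_0/(s_*-s_0)$. The condition $\psi'(s_0)=0$ reads $b/s_0=2+u$. The condition $\psi(s_0)=-1/e$ then reads $s_0=e^{-1-u}/u$. Consequently,

$$s_*=\frac{1+u}{u^2}\,e^{-1-u},\qquad b=\frac{2+u}u\,e^{-1-u}.$$

As $\theta=1+b+s_*$, this is (3). The expression for $\theta$ in (3) decreases strictly from $\infty$ to $1$, so $u$ and $s_*$ are determined by $\theta$.

In both cases $\zeta(s)>0$ for $s>s_*$, so $\zeta=W(\psi)$ there. This is (4) for the probability measure $F_\theta=\mu/\theta$. A measure on $[0,\infty)$ is determined by its Stieltjes transform on a half-line, so the limit does not depend on the subsequence. By (14), the Stieltjes transform of the empirical spectral distribution converges in probability at every non-real point. Weak convergence in probability follows. The statement on the leading eigenvalues is Lemma 2. □

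**Proof of Theorem 3.** All errors below are uniform in $v$. By Lemma 2, the $n$ smallest eigenvalues of $A$ tend to $-s_*<0$, so $\|(A+s_*)v\|=o_P(1)$. Multiplication by $(X+s_*)^{-1}$ gives

$$v=\frac\gamma n(X+s_*)^{-1}YY^\top v+o_P(1).$$

Taking squared norms and using (16), we find $\gamma v^\top Sv\xrightarrow{P}1/w'(s_*)$. The first relation of (16) shows that $\|\gamma S-\kappa\Pi\|\xrightarrow{P}0$. Hence

$$\|\Pi v\|^2\xrightarrow{P}\frac1{\kappa w'(s_*)}.$$

In general, $w'(s_*)=\int(x+s_*)^{-2}d\sigma\le[1-w(s_*)]/s_*=1/s_*$, which gives the lower bound. For $\Sigma=I$, differentiation of (18) at $s_*$ gives $w'(s_*)e^{b/s_*}=1/s_*$, and $\kappa=\theta$. □

**Proof of Theorem 4.** Squaring the two expressions for $A$ in (5) gives

$$X'^2-2\gamma I+\gamma^2X'^{-2}=X^2-\gamma(XS+SX)+\gamma^2S^2.$$

Take expectations and use stationarity and (9). The result is the exact identity

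$$B_p\Sigma+\Sigma B_p=\Delta,\qquad\Delta=\gamma\big[(1+1/n)\Sigma^2-\mathbb EX^{-2}\big].$$

(i) The solution is $B_p=\int_0^\infty e^{-x\Sigma}\Delta e^{-x\Sigma}dx$, so $\|B_p\|\le K\|\Delta\|/2$. By Lemma 4, $\|\Delta\|=O(\gamma)=O(n/p)$.

(ii) Taking traces gives $2\operatorname{tr}(B_p\Sigma)=\gamma\operatorname{tr}(\Sigma^2)(1/n-\rho_p)$. By Theorem 1(iii), this is of exact order $p$. The claim follows from $|\operatorname{tr}(B_p\Sigma)|\le Kp\|B_p\|$.

(iii) Apply Lemma 1 with $q=\log p$ to each of the $p^2$ elements of $X$. This gives

$$\Big\|\max_{j,j'}|(X-\mathbb EX)_{jj'}|\Big\|_{L^q}\le Cp^{2/q}\big(n^{-1}\log^3p\big)^{1/2}\to0.$$

Combining this with (i) completes the proof. □
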